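# Sharp almost-sure representations for importance-sampling estimators of value-at-risk and conditional value-at-risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the remainders in the asymptotic representations of importance-sampling (IS) estimators of value-at-risk (VaR) and conditional value-at-risk (CVaR), allowing adaptive sampling and unbounded likelihood ratios. Suppose that the density is positive and mildly smooth at the VaR, and that the weights satisfy a uniform second-moment condition on the tail. Suppose also that their conditional $p$th moment within distance $h$ of the VaR is $O(h^a)$, where $p>2$ and $0\le a\le1$. Then the VaR remainder is almost surely $O((\log\log n/n)^{3/4-(1-a)/(4p-4)})$, and this order is attained for all $p$ and $a$. The CVaR remainder is $O(\log\log n/n)$. When the averaged conditional variances converge, we find the exact constants. For i.i.d. sampling with only a finite $p$th moment on the tail, the best possible VaR bound is $o(n^{-3/4+1/(4p-4)})$.

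**Keywords:** Value-at-risk; Conditional value-at-risk; Adaptive importance sampling; Bahadur–Kiefer representation

## 1. Introduction

Value-at-risk (VaR) and conditional value-at-risk (CVaR) summarize the tail of the distribution of a portfolio value. Because the tail is rarely observed, simulation estimators of these measures usually rely on importance sampling (IS). In applications the likelihood ratio depends on all the risk factors and is often unbounded. The sampling distribution may also be retuned while the simulation runs.

Sun and Hong [19] expressed the IS estimators of VaR and CVaR as sample means plus remainders. Their samples are independent and identically distributed (i.i.d.). Their likelihood ratio is a function of the portfolio value, is bounded near the VaR, and has a finite $p$th moment on the tail for some $p>2$. For every $\delta>0$, they bound the two remainders almost surely by the orders

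$$\max\{n^{-1+2/p+\delta},\,n^{-3/4+1/(2p)+\delta}\}\qquad\text{and}\qquad n^{-1+2/p+\delta}.$$

If the likelihood ratio is bounded on the whole tail, their bounds become $(\log n/n)^{3/4}$ and $\log n/n$.

In this paper we determine the sharp orders in a model that includes adaptive IS. The risk level is fixed, and the density is positive and mildly smooth at the VaR. There are three results.

- Suppose the weights satisfy a uniform second-moment condition on the tail, and their conditional $p$th moment within distance $h$ of the VaR is $O(h^a)$. Then the VaR remainder is $O((\log\log n/n)^{3/4-(1-a)/(4p-4)})$. If the averaged conditional variances converge, we obtain its exact upper and lower limits (Theorem 1). The assumptions of [19] give $a=1$.
- This order is attained for every $p>2$ and $a\in[0,1]$. For i.i.d. samples with a finite $p$th moment on the tail and no local bound on the weights, the remainder is $o(n^{-3/4+1/(4p-4)})$, and no faster rate holds throughout this class (Theorem 2). This is smaller than the moment bound of [19] for every $p>2$, although one of their assumptions has been dropped.
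- Under the same conditions as in Theorem 1, the CVaR remainder is $O(\log\log n/n)$ for all $p$ and $a$. We identify its leading term and, when the variances converge, the exact size of what is left (Theorem 3).

The representation of ordinary quantiles is due to Bahadur [3], and its exact remainder to Kiefer [17]. Deheuvels and Mason [8] explained Kiefer's law by combining a global and a local law of the iterated logarithm, and we follow that idea. Arcones [1] showed, for U-quantiles, that the local variance governs the order of the remainder. He and Shao [16] and Arcones and Mason [2] developed sharp representations for M-estimators based on independent data. For i.i.d. samples with well-behaved weights, the order $(\log\log n/n)^{3/4}$ is what this theory predicts, and we do not regard that case as our main contribution.

For IS with a fixed sampler, Glynn [13] proved asymptotic normality, Chu and Nakayama [5] gave a representation in probability, and Nyquist [18] obtained moderate deviations. Hall [14] treated importance resampling in the bootstrap. For adaptive IS, Egloff and Leippold [10] proved consistency, and Bardou et al. [4] and He et al. [15] proved central limit theorems. We know of no earlier exact law for the remainder under adaptive IS, and of no earlier determination of the optimal rates in Theorem 2.

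Section 2 describes the sampling model and the assumptions. Section 3 gives the representations. The longer proofs are in the Appendix.

## 2. Importance sampling for VaR and CVaR

Let $L$ have distribution function $F$, and write $F(B)=\Pr\{L\in B\}$ for a Borel set $B$. For a fixed $\alpha\in(0,1)$, the VaR and CVaR are

$$v=\inf\{x:F(x)\ge\alpha\},\qquad c=v-\alpha^{-1}\mathrm E(v-L)^+.$$

A *sampling scheme* is a sequence of pairs $(L_i,W_i)$, with $W_i\ge0$, that is adapted to a filtration $(\mathcal F_i)$ and satisfies

$$\mathrm E_{i-1}[W_iI\{L_i\in B\}]=F(B)\quad\text{for all Borel sets }B. \tag{1}$$

Here $\mathrm E_{i-1}$ denotes expectation under a regular conditional distribution given $\mathcal F_{i-1}$. Eq. (1) holds when the risk factors in replication $i$ are drawn from a distribution chosen from the past and $W_i$ is their likelihood ratio. We call a scheme *static* if the pairs are i.i.d. and the filtration is the natural one. The model of [19] is static with $W_i=\mathcal L(L_i)$, where $\mathcal L=\mathrm dF/\mathrm dG$ and $G$ is the IS distribution.

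The IS estimators are

$$F_n(x)=\frac1n\sum_{i=1}^nW_iI\{L_i\le x\},\qquad v_n=\inf\{x:F_n(x)\ge\alpha\},\qquad c_n=v_n-\frac1{n\alpha}\sum_{i=1}^n(v_n-L_i)^+W_i.$$

**Assumption 1.** For some $\varepsilon>0$, $L$ has a density $f$ on $[v-\varepsilon,v+\varepsilon]$, with $f(v)>0$ and $f(v+x)-f(v)=o(|x|^{1/2})$ as $x\to0$.

It follows that $F(v+x)=\alpha+f(v)x+o(|x|^{3/2})$. We decrease $\varepsilon$ so that $\varepsilon\le1$, the interval has $F$-measure less than one, and $f$ lies between two positive constants on it.

**Assumption 2.** There are $p>2$, $a\in[0,1]$, a nonincreasing integrable function $\psi$ on $[0,\infty)$ and a finite random variable $\Gamma$ such that, almost surely, for all $i\ge1$, $y\ge0$ and $0<h\le\varepsilon$,

$$\mathrm E_{i-1}[W_iI\{W_i>y,\ L_i\le v\}]\le\Gamma\psi(y), \tag{2}$$

$$\mathrm E_{i-1}[W_i^pI\{|L_i-v|\le h\}]\le\Gamma h^a. \tag{3}$$

For a static scheme, (2) is equivalent to $\mathrm E[W_1^2I\{L_1\le v\}]<\infty$. Weights that are bounded near $v$ satisfy (3) with $a=1$. If $\sup_i\mathrm E_{i-1}[W_i^pI\{L_i\le v+\varepsilon\}]<\infty$ almost surely, then Assumption 2 holds with $a=0$ and $\psi(y)=\min\{1,y^{1-p}\}$.

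We use the notation

$$\theta=\frac{p-2}{p-1},\qquad \beta=\theta+\frac a{p-1}\in(0,1],\qquad \ell_n=\log\log\max\{n,16\},$$

$$h_n=(2\ell_n/n)^{1/2},\qquad r_n=h_n^{1+\beta/2}=(2\ell_n/n)^{\frac34-\frac{1-a}{4(p-1)}}.$$

Let $J(x)=(0,x]$ for $x\ge0$ and $J(x)=(x,0]$ for $x<0$. The last assumption is needed only for the exact constants.

**Assumption 3.** There are a nonrandom $\sigma>0$ and a nonrandom function $q$ such that, for each $t\in\mathbb R$, almost surely,

$$\frac1n\sum_{i=1}^n\mathrm E_{i-1}[W_i^2I\{L_i\le v\}]\to\alpha^2+\sigma^2,$$

$$Q_n(t):=\frac1{nh_n^\beta}\sum_{i=1}^n\mathrm E_{i-1}[W_i^2I\{L_i-v\in J(th_n)\}]\to q(t).$$

Assumptions 1–3 imply that $q$ is continuous (Section A.2). For a static scheme satisfying (2), the first limit holds with $\sigma^2=\mathrm{Var}[W_1I\{L_1\le v\}]$. This variance is positive, because the variable has mean $\alpha$ and vanishes with positive probability.

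## 3. Asymptotic representations of the IS estimators

We write $Y_n=O_{\rm a.s.}(g_n)$ if $\limsup|Y_n|/g_n<\infty$ almost surely, and $Y_n=o_{\rm a.s.}(g_n)$ if $Y_n/g_n\to0$ almost surely. A statement containing $\pm$ holds for each choice of sign. Define

$$S_n=\sum_{i=1}^n(\alpha-W_iI\{L_i\le v\}),\qquad \Delta_n=\frac{S_n}{nf(v)},$$

$$M_n(x)=n[F_n(v+x)-F_n(v)-F(v+x)+F(v)].$$

By Assumption 1,

$$F_n(v+x)-\alpha=f(v)(x-\Delta_n)+\frac{M_n(x)}n+o(|x|^{3/2}), \tag{4}$$

where the last term is nonrandom and does not depend on $n$. Both representations come from this identity.

### 3.1. Asymptotic representation of $v_n$

The first lemma controls the random terms in (4). The second gives their exact size. Both are proved in the Appendix.

**Lemma 1.** *Under Assumptions 1 and 2, $\Delta_n=O_{\rm a.s.}(h_n)$. For each $K>0$ there is a finite random variable $C_K$ such that, almost surely, for all $0<\delta\le2K$,*

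$$\limsup_{n\to\infty}\ \sup_{|s|,|t|\le K,\ |s-t|\le\delta}\frac{|M_n(th_n)-M_n(sh_n)|}{nr_n}\le C_K\delta^{\theta/5}.$$

*In particular, $\sup_{|t|\le K}|M_n(th_n)|=O_{\rm a.s.}(nr_n)$.*

Under Assumption 3, put $t_*=\sigma/f(v)$ and

$$\Lambda(g)=\max_{|t|\le t_*}\big[g(t)(1-t^2/t_*^2)\big]^{1/2},\qquad \tilde q(t)=2t^2\int_0^1(1-y)q(yt)\,\mathrm dy.$$

**Lemma 2.** *Under Assumptions 1–3, almost surely,*

$$\limsup_{n\to\infty}\frac{\pm\Delta_n}{h_n}=t_*,\qquad \limsup_{n\to\infty}\frac{\pm M_n(\Delta_n)}{nr_n}=\Lambda(q),\qquad \limsup_{n\to\infty}\frac{\pm\int_0^{\Delta_n}M_n(x)\,\mathrm dx}{nr_nh_n}=\Lambda(\tilde q).$$

**Theorem 1.** *Under Assumptions 1 and 2,*

$$v_n=v+\frac1{f(v)}\Big(\alpha-\frac1n\sum_{i=1}^nW_iI\{L_i\le v\}\Big)+A_n,\qquad A_n=O_{\rm a.s.}(r_n).$$

*If Assumption 3 also holds, then*

$$\limsup_{n\to\infty}\frac{\pm A_n}{r_n}=\frac{\Lambda(q)}{f(v)}\quad\text{a.s.}$$

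**Proof.** Let $R_n=-M_n(\Delta_n)/(nf(v))$, which is $O_{\rm a.s.}(r_n)$ by Lemma 1. Fix $\eta>0$ and put $x_n^\pm=\Delta_n+R_n\pm\eta r_n$. Since $r_n=o(h_n)$, Lemma 1 gives $M_n(x_n^\pm)=M_n(\Delta_n)+o_{\rm a.s.}(nr_n)$. Since $\beta\le1$, we have $h_n^{3/2}=O(r_n)$. Thus (4) yields

$$F_n(v+x_n^\pm)-\alpha=\pm\eta f(v)r_n+o_{\rm a.s.}(r_n).$$

As $F_n$ is nondecreasing, $x_n^-\le v_n-v\le x_n^+$ for all large $n$. Hence $A_n=R_n+o_{\rm a.s.}(r_n)$, and Lemma 2 gives the constant. □

Because $r_n=o(n^{-1/2})$, any central limit theorem for $S_n/\sqrt n$ passes to $v_n$. The constant is explicit in the regular case.

**Corollary 1.** *Suppose that Assumptions 1–3 hold with $a=1$ and $q(t)=\kappa|t|$. Then*

$$\limsup_{n\to\infty}\ \pm\Big(\frac n{\log\log n}\Big)^{3/4}A_n=\frac{2^{5/4}}{3^{3/4}}\,\frac{(\kappa\sigma)^{1/2}}{f(v)^{3/2}}\quad\text{a.s.} \tag{5}$$

**Proof.** The maximum of $y(1-y^2)$ on $[0,1]$ is $2/3^{3/2}$, and $r_n=2^{3/4}(\ell_n/n)^{3/4}$. □

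**Remark 1.** In the model of [19], Theorem 1 gives $A_n=O_{\rm a.s.}((\log\log n/n)^{3/4})$ whenever $\mathcal L$ is bounded near $v$ and has a finite *second* moment on the tail. If $\mathcal L$ is also continuous at $v$, then (5) holds with $\kappa=f(v)\mathcal L(v)$. The choice $\mathcal L\equiv1$ recovers Kiefer's law [17].

**Remark 2.** For an adaptive example, let $L=e^\top X$, where $X$ is standard normal in $\mathbb R^d$ and $e$ is a unit vector. Draw $X_i$ from $N(\vartheta_{i-1},I_d)$, where $\vartheta_i$ is any adapted sequence converging almost surely to a nonrandom $\vartheta_*$. The weights are unbounded near $v$ unless $\vartheta_{i-1}$ is parallel to $e$. The measure $B\mapsto\mathrm E_{i-1}[W_i^sI\{L_i\in B\}]$ has density $g_s(x,\vartheta_{i-1})f(x)$, where

$$g_s(x,\vartheta)=\mathrm E\big[\exp\{(s-1)(|\vartheta|^2/2-\vartheta^\top X)\}\mid L=x\big].$$

This function is continuous, and $\mathrm E_{i-1}W_i^s=\exp\{s(s-1)|\vartheta_{i-1}|^2/2\}$. Hence Corollary 1 applies with $\kappa=f(v)g_2(v,\vartheta_*)$. No rate of convergence of $\vartheta_i$ is needed.

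The next theorem shows that the order in Theorem 1 is optimal. It also settles what a $p$th moment alone implies for a static scheme. The proof is in Section A.3.

**Theorem 2.** *Let $F$ satisfy Assumption 1, and let $p>2$.*

*(i) For each $a\in[0,1]$ there is a scheme satisfying Assumptions 2 and 3 for which $0<\limsup|A_n|/r_n<\infty$ almost surely. If $a>0$, the scheme can be taken to be static.*

*(ii) Every static scheme with $\mathrm E[W_1^pI\{L_1\le v+\varepsilon\}]<\infty$ satisfies*

$$A_n=o_{\rm a.s.}\big(n^{-\frac34+\frac1{4(p-1)}}\big).$$

*(iii) For every positive sequence $\omega_n\to0$ there is a static scheme with $W_i=\mathcal L(L_i)$ and $\mathrm EW_1^p<\infty$ such that*

$$\limsup_{n\to\infty}\ \omega_n^{-1}\,n^{\frac34-\frac1{4(p-1)}}|A_n|=\infty\quad\text{a.s.}$$

Thus, when only the $p$th moments are bounded, the iterated logarithm can be removed for a fixed sampler. It cannot be removed for samplers that change with time.

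### 3.2. Asymptotic representation of $c_n$

**Theorem 3.** *Under Assumptions 1 and 2,*

$$c_n=v-\frac1{n\alpha}\sum_{i=1}^n(v-L_i)^+W_i+B_n,\qquad B_n=\frac{f(v)}{2\alpha}\Delta_n^2+D_n,$$

*where $B_n=O_{\rm a.s.}(\log\log n/n)$ and $D_n=O_{\rm a.s.}(r_nh_n)$. If Assumption 3 also holds, then almost surely*

$$\limsup_{n\to\infty}\frac{nB_n}{\log\log n}=\frac{\sigma^2}{\alpha f(v)},\qquad \limsup_{n\to\infty}\frac{\pm D_n}{r_nh_n}=\frac{\Lambda(\tilde q)}\alpha.$$

**Proof.** Since $(v_n-L_i)^+-(v-L_i)^+=\int_v^{v_n}I\{L_i\le x\}\,\mathrm dx$, we have

$$\alpha B_n=\int_0^{\Delta_n+A_n}[\alpha-F_n(v+x)]\,\mathrm dx.$$

Substituting (4) gives

$$\alpha B_n=\frac{f(v)}2(\Delta_n^2-A_n^2)-\frac1n\int_0^{\Delta_n+A_n}M_n(x)\,\mathrm dx+o_{\rm a.s.}(h_n^{5/2}).$$

By Lemma 1 and Theorem 1, both $A_n^2$ and $n^{-1}\int_{\Delta_n}^{\Delta_n+A_n}M_n(x)\,\mathrm dx$ are $O_{\rm a.s.}(r_n^2)$. Therefore

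$$D_n=-\frac1{n\alpha}\int_0^{\Delta_n}M_n(x)\,\mathrm dx+o_{\rm a.s.}(r_nh_n).$$

All the claims now follow from Lemmas 1 and 2 and from $r_nh_n=o(h_n^2)$. □

**Corollary 2.** *Under the conditions of Corollary 1,*

$$\limsup_{n\to\infty}\ \pm\Big(\frac n{\log\log n}\Big)^{5/4}D_n=\frac{2^{7/4}3^{1/4}}{5^{5/4}}\,\frac{(\kappa\sigma^3)^{1/2}}{\alpha f(v)^{3/2}}\quad\text{a.s.}$$

**Proof.** Here $\tilde q(t)=\kappa|t|^3/3$, and $y^3(1-y^2)$ is maximized on $[0,1]$ at $y^2=3/5$. □

**Remark 3.** For unweighted uniform samples, $D_n$ is, up to normalization, the Vervaat error studied by Csáki et al. [6]. Corollary 2 extends their pointwise law to adaptive IS.

## Appendix

Write $U_i=L_i-v$ and $b_n=nr_n$. For an interval $J$, let

$$M_n(J)=\sum_{i\le n}\big(W_iI\{U_i\in J\}-\mathrm E_{i-1}[W_iI\{U_i\in J\}]\big),$$

so that $M_n(x)=\mathrm{sgn}(x)M_n(J(x))$. We define $M_n^T$ in the same way, with $W_iI\{W_i\le T\}$ in place of $W_i$. The letter $C$ denotes a finite constant that may change from line to line. In pathwise estimates under Assumption 2, it may depend on $\Gamma$.

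We use two standard facts repeatedly. The first is Freedman's inequality [12]. If $X_i$ are martingale differences with $|X_i|\le T$, then for $V,x>0$,

$$\Pr\Big\{\text{for some }n,\ \sum_{i\le n}X_i>\sqrt{2Vx}+Tx\ \text{ and }\ \sum_{i\le n}\mathrm E_{i-1}X_i^2\le V\Big\}\le e^{-x}. \tag{6}$$

The second is that, for nonnegative adapted variables $Z_i$,

$$\sum_iZ_i<\infty\quad\text{a.s. on the event }\Big\{\sum_i\mathrm E_{i-1}Z_i<\infty\Big\}. \tag{7}$$

### A.1. Proof of Lemma 1

#### A.1.1. Three propositions

For $0<h\le\varepsilon$, put

$$m_i(h)=\mathrm E_{i-1}\big[W_i^p(|U_i|/h)^{(p-2)/2}I\{|U_i|\le h\}\big].$$

For $z>0$ we have $W^2=(Wz^{-1/2})^\theta(W^pz^{(p-2)/2})^{1/(p-1)}$. Apply Hölder's inequality with $z=|U_i|/h$ and use (1). For any interval $J\subset[-h,h]$ of length at most $\delta h$, this gives

$$\begin{aligned}\mathrm E_{i-1}[W_i^2I\{U_i\in J\}]&\le\Big(\int_J(|x|/h)^{-1/2}f(v+x)\,\mathrm dx\Big)^\theta m_i(h)^{1/(p-1)}\\&\le C\delta^{\theta/2}h^\theta m_i(h)^{1/(p-1)}.\end{aligned} \tag{8}$$

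Under (3), the last expression is at most $C\delta^{\theta/2}h^\beta$.

**Proposition 1.** *Suppose that Assumption 1 holds. Let $N=2^k$ with $k\ge1$, and fix $0<h\le\varepsilon$, $m,T>0$ and $x\ge1$. Outside an event of probability at most $Ce^{-x}$, the condition $\max_{i\le N}m_i(h)\le m$ implies*

$$|M_n^T(J)|\le C\big[\delta^{\theta/5}(Nh^\theta m^{1/(p-1)}x)^{1/2}+Tk(k+x)+1\big]$$

*for all $n\le N$, all $\delta\in[1/N,2]$ and all intervals $J=(s,t]\subset(-h,h]$ of length at most $\delta h$. The constant $C$ depends only on $p$ and $F$.*

**Proof.** Let $R=(Nh^\theta m^{1/(p-1)}x)^{1/2}$. At level $j=0,\dots,k$, divide $(-h,h]$ into $2^j$ equal half-open cells. If $\max_im_i(h)\le m$, then by (8) the predictable variation of $M_N^T$ on a level-$j$ cell is at most $C2^{-j\theta/2}R^2/x$.

Apply (6) to both signs and every cell, with $x+j$ in place of $x$. The total exceptional probability is at most $2\sum_j2^je^{-x-j}\le Ce^{-x}$. Outside this event, every level-$j$ cell $J'$ satisfies

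$$\max_{n\le N}|M_n^T(J')|\le C2^{-j\theta/4}(1+j)^{1/2}R+T(x+k)\le C2^{-j\theta/5}R+T(x+k).$$

The interval $J$ is a disjoint union of cells and at most two leftover pieces. At most two cells of each level are needed, and their levels satisfy $2^{1-j}\le\delta$. Each leftover piece $J''$ lies in a level-$k$ cell $J'$. Since the weights are nonnegative,

$$|M_n^T(J'')|\le|M_n^T(J')|+NF(v+J')\le|M_n^T(J')|+C.$$

Summing these bounds and using $2^{-k}\le\delta$ proves the proposition. □

Since $p>2$, we can fix $\gamma$ with $\beta/(2p-2)<\gamma<\beta/2$. Put $T_n=h_n^{\beta-1-\gamma}$. Then

$$b_n^2=2n\ell_nh_n^\beta,\qquad T_n/b_n=h_n^{\beta/2-\gamma}/(2\ell_n). \tag{9}$$

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold. Let $K>0$, and let $N$ run through a sequence $N_k$ with $\liminf N_{k+1}/N_k>1$. Then*

$$\max_{n\le N}\sup_{|x|\le Kh_N}|M_n(x)-M_n^{T_N}(x)|=o_{\rm a.s.}(b_N),$$

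$$\max_{i\le N}\mathrm E_{i-1}[W_i^2I\{W_i>T_N,\ |U_i|\le Kh_N\}]=o_{\rm a.s.}(h_N^\beta).$$

**Proof.** Discard the finitely many $N$ with $Kh_N>\varepsilon$, and let $Z_{N,i}=W_iI\{W_i>T_N,\ |U_i|\le Kh_N\}$. By (3) and the identity $(1-\beta)(p-1)=1-a$,

$$\mathrm E_{i-1}Z_{N,i}\le Ch_N^aT_N^{1-p}=Ch_N^{1+\gamma(p-1)},\qquad \mathrm E_{i-1}Z_{N,i}^2\le Ch_N^aT_N^{2-p}=Ch_N^{\beta+\gamma(p-2)}.$$

The second bound proves the second claim. The first bound gives

$$b_N^{-1}\sum_{i\le N}\mathrm E_{i-1}Z_{N,i}\le Ch_N^{\gamma(p-1)-\beta/2},$$

which is summable along $N_k$. Apply (7) to $Z_i=\sum_{k:N_k\ge i}Z_{N_k,i}/b_{N_k}$. It follows that $\sum_{i\le N}(Z_{N,i}+\mathrm E_{i-1}Z_{N,i})=o_{\rm a.s.}(b_N)$, and this sum bounds the difference in the first claim. □

The next truncation is the one used by de Acosta [7] for i.i.d. sums. Let $Y_i=W_iI\{L_i\le v\}$.

**Proposition 3.** *Under Assumptions 1 and 2, there are constants $y_i\to\infty$ with $\max_{i\le n}y_i=o(1/h_n)$ such that the martingale differences*

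$$\xi_i=\mathrm E_{i-1}[Y_iI\{Y_i\le y_i\}]-Y_iI\{Y_i\le y_i\}$$

*satisfy, almost surely,*

$$S_n-\sum_{i\le n}\xi_i=o(nh_n),\qquad \mathrm E_{i-1}\xi_i^2\le\Gamma\int_0^\infty\psi,\qquad \mathrm E_{i-1}\xi_i^2-\mathrm E_{i-1}Y_i^2+\alpha^2\to0.$$

**Proof.** We have $1/h_i-1/h_{i-1}\sim1/(2ih_i)$. Comparison with $\int_0^\infty\psi(\tau y)\,\mathrm dy$ shows that $\sum_i\psi(\tau/h_i)/(ih_i)<\infty$ for every $\tau>0$. We may therefore choose $\tau_i\downarrow0$ so slowly that $y_i=\tau_i/h_i\to\infty$ and $\sum_i\psi(y_i)/(ih_i)<\infty$.

By (2) and (7), the series

$$\sum_i(ih_i)^{-1}\big(Y_iI\{Y_i>y_i\}+\mathrm E_{i-1}[Y_iI\{Y_i>y_i\}]\big)$$

converges almost surely. Kronecker's lemma gives the first claim. The other two follow from $\mathrm E_{i-1}Y_i=\alpha$, Eq. (2), and

$$\mathrm E_{i-1}[Y_i^2I\{Y_i>y\}]\le\Gamma\Big(y\psi(y)+\int_y^\infty\psi\Big),$$

whose right side tends to zero as $y\to\infty$. □

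#### A.1.2. Proof of Lemma 1

It suffices to work on the event $\{\Gamma\le\nu\}$ for a fixed integer $\nu$. Let $N=2^k$ and $x=2\log k$, so that $x\sim2\ell_N$ and $\sum_ke^{-x}<\infty$. For $N/2<n\le N$, we have $h_N\le h_n\le\sqrt2h_N$, and $b_n/b_N$ lies between two positive constants.

Apply (6) to $\pm\xi_i$ with $V=\nu N\int\psi$. The Borel–Cantelli lemma gives

$$\max_{n\le N}\Big|\sum_{i\le n}\xi_i\Big|=O_{\rm a.s.}(\sqrt{N\ell_N}+\ell_N/h_N)=O_{\rm a.s.}(Nh_N).$$

By Proposition 3, $\Delta_n=O_{\rm a.s.}(h_n)$.

Next apply Proposition 1 with $h=2Kh_N$, $m=\nu h^a$ and $T=T_N$. By (9), $(Nh^\theta m^{1/(p-1)}x)^{1/2}=O(b_N)$ and $T_Nk(k+x)+1=o(b_N)$. The Borel–Cantelli lemma gives the asserted modulus of continuity for $M_n^{T_N}$. Proposition 2, with $2K$ in place of $K$, transfers it to $M_n$. □

### A.2. Proof of Lemma 2

By (8), the functions $Q_n$ are almost surely equicontinuous on each compact interval, for large $n$. Hence $q$ is continuous, and $Q_n\to q$ locally uniformly almost surely.

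Let $\mu$ be either the unit mass at $1$ or Lebesgue measure on $[0,1]$. Define $t_n=\Delta_n/h_n$ and

$$Z_n(t)=b_n^{-1}\int M_n(yth_n)\,\mu(\mathrm dy),\qquad w(t)=\iint q(t\min\{y,y'\})\,\mu(\mathrm dy)\,\mu(\mathrm dy').$$

In the first case $w=q$. In the second, $t^2w(t)=\tilde q(t)$.

**Proposition 4.** *Under Assumptions 1–3, for any real $t,u_1,u_2$,*

$$\limsup_{n\to\infty}\,[u_1t_n+u_2Z_n(t)]=H:=\big(u_1^2t_*^2+u_2^2w(t)\big)^{1/2}\quad\text{a.s.}$$

**Proof.** *Step 1: a bounded martingale array.* For $i\le N$, let $\chi_{N,i}$ be the $i$th summand of $\int M_N^{T_N}(yth_N)\,\mu(\mathrm dy)$. Put

$$\lambda_N=\sqrt{2\ell_N},\qquad X_{N,i}=N^{-1/2}\big[u_1\xi_i/f(v)+u_2h_N^{-\beta/2}\chi_{N,i}\big].$$

Then, for $n\le N$,

$$\lambda_N^{-1}\sum_{i\le n}X_{N,i}=\frac{u_1}{f(v)Nh_N}\sum_{i\le n}\xi_i+\frac{u_2}{b_N}\int M_n^{T_N}(yth_N)\,\mu(\mathrm dy). \tag{10}$$

By (9) and Proposition 3, $|X_{N,i}|\le\delta_N/\lambda_N$ for a nonrandom sequence $\delta_N\to0$.

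Let $N$ run through a sequence as in Proposition 2. We claim that, almost surely,

$$\max_{i\le N}\mathrm E_{i-1}X_{N,i}^2=O(1/N),\qquad \sum_{i\le N}\mathrm E_{i-1}X_{N,i}^2\to H^2. \tag{11}$$

The first statement follows from (8) and Proposition 3. For the second, consider the three terms of the square.

- By Proposition 3 and Assumption 3, $N^{-1}\sum_{i\le N}\mathrm E_{i-1}\xi_i^2\to\sigma^2$.
- The centering term in $\chi_{N,i}$ is $O(h_N)$. By Proposition 2 and the uniform convergence of $Q_N$, we get $(Nh_N^\beta)^{-1}\sum_{i\le N}\mathrm E_{i-1}\chi_{N,i}^2\to w(t)$.
- By (8), $|\mathrm E_{i-1}[\xi_i\chi_{N,i}]|\le\mathrm E_{i-1}[W_i^2I\{U_i\in J(th_N)\}]+Ch_N\le Ch_N^\beta$. The cross term therefore contributes $O(h_N^{\beta/2})$.

This proves (11).

*Step 2: the upper bound.* Fix $\eta>0$ and $\rho\in(1,2)$, and take $N=N_k=\lceil\rho^k\rceil$. Apply (6) with $V=H^2+\eta$ and $x=(1+\eta)\ell_N$. By (11) and the Borel–Cantelli lemma,

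$$\limsup_{k\to\infty}\ \max_{n\le N}\lambda_N^{-1}\sum_{i\le n}X_{N,i}\le\sqrt{(H^2+\eta)(1+\eta)}\quad\text{a.s.}$$

For $N_{k-1}<n\le N_k$, the ratios $h_n/h_N$, $nh_n/(Nh_N)$ and $b_n/b_N$ differ from one by $O(\rho-1)+o(1)$. By Lemma 1 and Propositions 2 and 3, the expression (10) then differs from $u_1t_n+u_2Z_n(t)$ by at most $C(\rho-1)^{\theta/5}+o(1)$. Here $C$ does not depend on $\rho$. Letting $\eta\downarrow0$ and $\rho\downarrow1$ proves the upper bound.

If $H=0$, applying this bound also to $(-u_1,-u_2)$ completes the proof. Otherwise we rescale so that $H=1$.

*Step 3: the lower bound.* Take $N_k=k!$ and write $\lambda=\lambda_{N_k}$, so that $\lambda^2\sim2\log k$. By (11), the terms $X_{N_k,i}$ with $i\le N_{k-1}$ have predictable variation $O(1/k)$. Applying (6) with $x=2\log k$ and arbitrarily small fixed $V$ shows that their sum is $o_{\rm a.s.}(\lambda)$. By (10) and Propositions 2 and 3, it remains to prove

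$$\limsup_{k\to\infty}P_k/\lambda\ge1\quad\text{a.s.},\qquad P_k=\sum_{N_{k-1}<i\le N_k}X_{N_k,i}. \tag{12}$$

The predictable variation of $P_k$ tends to one almost surely. Fix $\eta\in(0,1)$, and stop the sum just before its predictable variation exceeds $1+\eta$. This is a predictable stopping rule. Let $P_k'$ be the stopped sum, and let $V_k'\le1+\eta$ be its predictable variation.

Enlarge the probability space by independent standard normal variables $\zeta_k$, independent of the scheme. Set

$$P_k''=P_k'+(1+\eta-V_k')^{1/2}\zeta_k,\qquad \mathcal G_k=\mathcal F_{N_k}\vee\sigma(\zeta_1,\dots,\zeta_k).$$

For fixed real $u$, each summand $X$ of $P_k'$ satisfies $|u\lambda X|\le|u|\delta_{N_k}$. Taylor expansion gives

$$\log\mathrm E_{i-1}e^{u\lambda X}=\tfrac12u^2\lambda^2\,\mathrm E_{i-1}X^2\,(1+O(\delta_{N_k})),$$

with a nonrandom bound on the error factor. The product of the variables $e^{u\lambda X}/\mathrm E_{i-1}e^{u\lambda X}$ over the block has conditional mean one. Integrating out $\zeta_k$ first, we obtain

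$$\lambda^{-2}\log\mathrm E[e^{u\lambda P_k''}\mid\mathcal G_{k-1}]\to(1+\eta)u^2/2\quad\text{a.s.}$$

This holds simultaneously for rational $u$, and hence for all $u$ by convexity.

The Gärtner–Ellis theorem [9, Theorem 2.3.6] says that this convergence implies large deviations for $P_k''/\lambda$ with speed $\lambda^2$ and rate $y^2/(2+2\eta)$. Applying it pathwise to the conditional distributions gives

$$\Pr\{P_k''>\lambda\mid\mathcal G_{k-1}\}=k^{-1/(1+\eta)+o(1)}\quad\text{a.s.}$$

These probabilities have an infinite sum. By Lévy's conditional Borel–Cantelli lemma, $P_k''>\lambda$ infinitely often.

Almost surely, $P_k'=P_k$ for large $k$, $V_k'\to1$ and $\limsup|\zeta_k|/\lambda\le1$. Hence $\limsup P_k/\lambda\ge1-\sqrt\eta$. Letting $\eta\downarrow0$ proves (12). □

**Proof of Lemma 2.** Taking $u_2=0$ in Proposition 4 gives the first claim. By Lemma 1 and the continuity of $w$, the proposition extends from rational to all $(t,u_1,u_2)$, outside a single null set.

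We now use an extreme-point argument, as in Finkelstein [11]. For each $t$, the set of limit points of the bounded sequence $(t_n,Z_n(t))$ has the same support function as the possibly degenerate ellipse

$$\mathcal E_t=\{(t_*y_1,\ w(t)^{1/2}y_2):\ y_1^2+y_2^2\le1\}.$$

That set is compact, so it lies in $\mathcal E_t$ and contains all the extreme points of $\mathcal E_t$.

Along any subsequence on which $t_n\to t$, Lemma 1 gives $Z_n(t_n)-Z_n(t)\to0$. Thus every limit point $(t,z)$ of $(t_n,Z_n(t_n))$ satisfies $|t|\le t_*$ and

$$|z|\le[w(t)(1-t^2/t_*^2)]^{1/2}.$$

Conversely, if $|t|\le t_*$ and $w(t)>0$, then the points $(t,\pm[w(t)(1-t^2/t_*^2)]^{1/2})$ are extreme in $\mathcal E_t$. They are therefore limit points of $(t_n,Z_n(t))$, and hence of $(t_n,Z_n(t_n))$.

When $\mu$ is the unit mass, $Z_n(t_n)=M_n(\Delta_n)/b_n$, which gives the second claim. When $\mu$ is Lebesgue measure, $t_nZ_n(t_n)=\int_0^{\Delta_n}M_n(x)\,\mathrm dx/(b_nh_n)$, which gives the third. □

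### A.3. Proof of Theorem 2

The examples use the following construction. Given a Borel set $E\subset[v-\varepsilon,v+\varepsilon]$ and a finite function $\mathcal L\ge1$ on $E$, define $\mathcal L$ outside $E$ to be the constant

$$\frac{1-F(E)}{1-\int_E\mathcal L^{-1}\,\mathrm dF}\in[1-F(E),1].$$

Then $\mathrm dG=\mathcal L^{-1}\mathrm dF$ is a probability measure, and sampling from $G$ with weight $\mathcal L$ satisfies (1). Note also that $\frac34-\frac1{4(p-1)}=\frac12+\frac\theta4$.

**Proof of (i).** For $a>0$, take $\mathcal L(v+x)=|x|^{\beta-1}$ on $0<|x|\le\varepsilon$. Then $\mathcal L(v+x)^{p-1}=|x|^{a-1}$, so Assumption 2 holds. Assumption 3 holds with $q(t)=f(v)|t|^\beta/\beta$.

For $a=0$, sample independently. In replication $i$, take $\mathcal L_i=h_i^{\beta-1}$ on $E_i=[v-h_i,v+h_i]$, with $E_i$ empty when $h_i>\varepsilon$. Since $(1-\beta)(p-1)=1$, we have $\sup_i\mathrm EW_i^p<\infty$, so Assumption 2 holds. Also $\mathrm EY_i^2\to\alpha$, so $\sigma^2=\alpha(1-\alpha)$. As $\beta<1$,

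$$Q_n(t)=\frac{f(v)}n\sum_{i\le n}\Big(\frac{h_n}{h_i}\Big)^{1-\beta}\min\Big\{|t|,\frac{h_i}{h_n}\Big\}+o(1)\to f(v)\int_0^1y^{(1-\beta)/2}\min\{|t|,y^{-1/2}\}\,\mathrm dy,$$

by bounded convergence. In both cases $\Lambda(q)>0$, and Theorem 1 applies. □

**Proof of (ii).** Let $N=2^k$ and $T=N^{1/p}$. By the moment condition and the Borel–Cantelli lemma, almost surely for large $k$ no pair with $i\le N$ has both $L_i\le v+\varepsilon$ and $W_i>T$. Moreover,

$$N\,\mathrm E[W_1I\{W_1>T,\ L_1\le v+\varepsilon\}]\le CT.$$

Truncating the weights at $T$ and recentering therefore changes $S_n$ and $M_n(x)$ by at most $CT$, uniformly in $n\le N$ and $|x|\le\varepsilon$.

Put $z_k=2^{k/2}|U_1|$ and

$$e_k=k^{-2}+\mathrm E\big[W_1^p\min\{z_k^{(p-2)/2},z_k^{-1}\}I\{|U_1|\le\varepsilon\}\big].$$

The sum of the minima over $k$ is bounded by two convergent geometric series, uniformly in $U_1$. Hence $\sum_ke_k<\infty$. Let $x_k=\log(1/e_k)$. Then $x_k\to\infty$, $x_k\le2\log k$ and $\sum_ke^{-x_k}<\infty$.

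By (6), $\max_{n\le N}|S_n|\le C\sqrt{Nx_k}$ for all large $k$, with a nonrandom $C$. Thus there is a nonrandom $C_0$ such that, eventually, $|\Delta_n|\le h/2$ for $N/2<n\le N$, where

$$h=d_kN^{-1/2},\qquad d_k=C_0\sqrt{x_k}\ge1.$$

Treating the cases $z_k\le1$ and $1<z_k\le d_k$ separately shows that $m_i(h)\le d_ke_k$. Apply Proposition 1 with $m=d_ke_k$, $x=x_k$ and $\delta=2$. Almost surely, for large $k$,

$$\max_{n\le N}\sup_{|x|<h}|M_n(x)|\le CN^{1/2-\theta/4}\big[d_k^\theta(d_ke_k)^{1/(p-1)}x_k\big]^{1/2}+CTk^2.$$

The bracket tends to zero, because it is a constant times a positive power of $e_k$ times a power of $\log(1/e_k)$. Also

$$\frac1p<\frac p{4(p-1)}=\frac12-\frac\theta4.$$

The right side of the previous bound is therefore $o(N^{1/2-\theta/4})$. Finally, $h^{3/2}=o(N^{-1/2-\theta/4})$ because $\theta<1$.

For any $\eta>0$, evaluate (4) at $x=\Delta_n\pm\eta n^{-1/2-\theta/4}$. Eventually the two values have the signs $\pm$, so $|A_n|\le\eta n^{-1/2-\theta/4}$. □

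**Proof of (iii).** Put

$$J_j=(n_j^{-1/2},2n_j^{-1/2}],\qquad w_j=2^{-j}n_j^{1/(2p-2)},$$

where the integers $n_j$ are chosen so that

$$2n_1^{-1/2}\le\varepsilon,\qquad n_{j+1}\ge25jn_j,\qquad w_j\ge j,\qquad \omega_{n_j}\le2^{-j}.$$

Take $\mathcal L=w_j$ on $v+J_j$. Then $\mathrm EW_1^p\le1+C\sum_j2^{-j(p-1)}<\infty$.

Write $n=n_j$ and $s^2=nw_jF(v+J_j)$. Then $s^2\asymp w_jn^{1/2}=2^{-j}n^{1-\theta/2}$. The variable $M_n((0,n^{-1/2}])$ has variance at most

$$Cn^{1/2}+Cn\sum_{l>j}2^{-l}n_l^{-\theta/2}=o(s^2).$$

On $v+(2n^{-1/2},5n^{-1/2}]$ the weight is a constant, and this interval has $G$-measure $O(n^{-1/2})$. Doob's inequality for the empirical distribution function shows that the increments of $M_n$ there are uniformly $O_p(n^{1/4})=o_p(s)$. Consequently,

$$\sup_{2\le\sqrt n\,x\le5}|M_n(x)-M_n(J_j)|=o_p(s). \tag{13}$$

The summands of $S_n/\sqrt n$ are $O(n^{-1/2})$, and those of $M_n(J_j)/s$ are $O(w_j/s)=o(1)$. The variances of the two sums tend to $\sigma^2$ and $1$, and their covariance is $O(1/s)$. By the Lindeberg theorem, they converge jointly to independent nondegenerate normal variables.

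Hence, with probability bounded away from zero for large $j$, the following all hold: $3\le\sqrt n\Delta_n\le4$, $M_n(J_j)\ge3s$, and the left side of (13) is at most $s$. On this event, evaluate (4) at $x=\Delta_n-s/(nf(v))$. Since $s=o(\sqrt n)$, this point lies in the range of (13), and

$$F_n(v+x)-\alpha\ge s/n-o(n^{-3/4})>0.$$

Thus $A_n\le-s/(nf(v))$, which implies

$$\omega_n^{-1}n^{1/2+\theta/4}|A_n|\ge2^{j/2}/C.$$

With positive probability this occurs for infinitely many $j$. The event that the upper limit in (iii) is infinite is invariant under finite permutations of the samples. By the Hewitt–Savage zero–one law, it has probability one. □
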